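# Complexity of the Marginal Problem in Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal problem for belief functions asks whether belief functions prescribed on several attribute sets are marginals of a single one. We determine which collections of attribute sets permit an efficient answer, when frames are arbitrary finite sets and focal elements are listed. The deciding parameter is the *cyclicity* $k$, a version of Gyssens' degree of cyclicity. Inputs of length $L$ can be decided in time $L^{k+O(1)}$. Under the strong exponential time hypothesis, no collection without the running intersection property admits an exponent below $k$. Unless FPT = W[1], a recursively enumerable class of collections admits a polynomial algorithm iff its cyclicity is bounded, even if the prescribed belief functions come from possibility measures. These bounds follow from a universality result: every problem of coupling $k$ finite distributions within a given support occurs as a marginal problem on every collection of cyclicity $k\ge3$. In particular, the problem is NP-complete on cycles, where its probabilistic and possibilistic versions are polynomial. We also give sharp bounds for approximate consistency on a family of treewidth two, and for linear programs in the case of binary frames.

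## 1 Introduction

When several experts describe overlapping groups of attributes, one has to check that their statements are marginals of some global description. This is the *marginal problem*. An easy necessary condition is that every two statements agree on their common attributes. It is always sufficient exactly when the collection $\mathcal S$ of attribute sets has the *running intersection property*:

> $\mathcal S$ can be listed as $S_1,\dots,S_n$ so that, for each $j\ge2$, some earlier $S_i$ contains $S_j\cap(S_1\cup\dots\cup S_{j-1})$.

For probability measures this goes back to Vorob'ev [24] and Kellerer [16], and for relational databases to [3]. Studený [23] showed that the same criterion holds in five calculi: the two just named, natural conditional functions, possibility theory and Dempster-Shafer theory. An extension to relations annotated by monoids is given in [2].

This leaves the question of what can be done for other collections. Without restrictions the problem is NP-complete for relations [12] and for probability measures [20]. In the first four calculi, however, it is polynomial when the treewidth is bounded. For the related constraint satisfaction problem, the limits of such methods were found by Grohe [9] and Marx [17]. For bags the problem is NP-complete on every fixed collection without the running intersection property [1]. For belief functions, Dempster's rule is known to be hard to evaluate [18], but we know of no classification for the marginal problem. Since belief functions satisfy the axioms of local computation [22], one might expect bounded treewidth to suffice here too.

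The aim of this paper is to give that classification. The answer is different from the expected one. A collection can be cut along separators which lie inside one of its members, and the resulting pieces can be treated by exhaustive search. Under standard complexity assumptions, and with frames of unrestricted size, we show that this method is optimal *for every collection*, up to an absolute additive constant in the exponent.

Cutting in this way is the hinge decomposition of database theory [11, 15]. Gyssens [11] showed that the size of the largest piece determines how many relations must be tested together to ensure consistency. For relations, bounded size of the pieces is only a sufficient condition for tractability. For belief functions it turns out to be necessary.

The next section fixes the notions. The third section gives the method. The fourth proves universality (Proposition 2) and derives the classification and the exponent (Propositions 3 and 4). The fifth treats approximate consistency and binary frames.

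## 2 Basic definitions

Let $N$ be a finite set of attributes, each $v\in N$ having a nonempty finite *frame* $X_v$. We write $X_S=\prod_{v\in S}X_v$, and $x_S$ is the restriction of a tuple $x$ to $S$. A *collection* $\mathcal S$ consists of nonempty sets whose union is $N$. As in [23], an upper index denotes a marginal.

**Definition 1 (database relation, join)**
A *database relation* over $S$ is a nonempty set $R\subset X_S$. Its marginal on $T\subset S$ is $R^T=\{x_T;\ x\in R\}$. The *join* of relations $\{R_S;\ S\in\mathcal S\}$ is the set of $x\in X_N$ with $x_S\in R_S$ for all $S$.

**Definition 2 (basic probability assignment)**
A *basic probability assignment* (BPA) over $S$ is a probability distribution $\mathbf m$ on the database relations over $S$. Relations of positive mass are its *focal elements*. The marginal $\mathbf m^T$ is the image of $\mathbf m$ under $R\mapsto R^T$. A BPA is *consonant* if its focal elements form a chain.

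Consonant BPAs represent possibility measures. The possibility of a tuple is the total mass of the focal elements containing it.

**Definition 3 (compatibility, consistency)**
BPAs $\{\mathbf m_S;\ S\in\mathcal S\}$ are *pairwise compatible* if $\mathbf m_S$ and $\mathbf m_T$ have the same marginal on $S\cap T$ whenever this set is nonempty. They are *globally consistent*, or briefly *consistent*, if they are marginals of one BPA over $N$. The same terms apply to database relations.

The global BPA is never required to be consonant. Relations are consistent iff each of their tuples extends to an element of their join. We use the following result [23, Proposition 2]: pairwise compatibility of BPAs implies consistency, for all choices of frames, iff $\mathcal S$ has the running intersection property. In particular, two compatible BPAs are always consistent.

**Definition 4 (split, prime collection, cyclicity)**
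A collection is *reduced* if no member contains another. For $\emptyset\ne T\subset N$, the *contraction* $\mathcal S\wedge T$ consists of the maximal sets of the form $S\cap T$, $S\in\mathcal S$.

A *split* of $\mathcal S$ is a partition $(I,C,J)$ of $N$ such that

- $I$ and $J$ are nonempty,
- $C$, which may be empty, lies in some member of $\mathcal S$,
- no member of $\mathcal S$ meets both $I$ and $J$.

A reduced collection without a split is *prime*. The *cyclicity* $\operatorname{cyc}\mathcal S$ is the largest number of sets in a prime contraction of $\mathcal S$.

This adapts the degree of cyclicity of [11] to contractions. A reduced collection of two sets has a split, so the cyclicity is never 2. We shall see that it is 1 iff the running intersection property holds.

The *treewidth* of $\mathcal S$ is at most $w$ if its members are contained in members of a collection which has the running intersection property and whose sets have at most $w+1$ elements.

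**Example 1** Consider the cycle $\{\{1,2\},\dots,\{n-1,n\},\{n,1\}\}$ with $n\ge3$, and
$$\mathcal K_n=\{\{p,z_i\},\{z_i,q\};\ i=1,\dots,n\},\qquad n\ge2 .$$
Both graphs remain connected after deleting one vertex or two adjacent vertices, so they are prime. Their cyclicities are $n$ and $2n$, while their treewidth is 2.

An input of the marginal problem lists $\mathcal S$, the frames and the focal elements with their rational masses. Each focal element is a list of tuples. The length of the input is denoted by $L$. The following assumptions are used only where they are named.

- **FPT ≠ W[1].** Equivalently, the existence of an $h$-clique in a graph on $M$ vertices cannot be decided in time $f(h)M^{O(1)}$ with $f$ computable [5].
- **The exponential time hypothesis (ETH).** It implies that 3-colourability of graphs on $g$ vertices cannot be decided in time $2^{o(g)}$ [14].
- **Its strong version (SETH)** [13]. It implies that for no $\delta>0$ can satisfiability of $D$ clauses in $n$ variables be decided in time $2^{(1-\delta)n}(n+D)^{O(1)}$.

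## 3 Marginal problem in Dempster-Shafer theory

This section gives a method of testing consistency. A *selection* is a choice of one focal element $E_S$ of each $\mathbf m_S$.

**Lemma 1** BPAs $\{\mathbf m_S\}$ are consistent iff there is a probability distribution on consistent selections under which each $E_S$ has distribution $\mathbf m_S$.

**Proof:** Given a global BPA, draw $R$ from it and put $E_S=R^S$. Conversely, the distribution of the join of the random selection is a global BPA with the required marginals. □

Pairwise compatible BPAs can be contracted to $T$: assign $(\mathbf m_S)^{S\cap T}$ to the member $S\cap T$ of $\mathcal S\wedge T$. The result is well defined and pairwise compatible.

**Lemma 2** Let $(I,C,J)$ be a split of $\mathcal S$. Pairwise compatible BPAs on $\mathcal S$ are consistent iff their contractions to $I\cup C$ and to $J\cup C$ are consistent.

**Proof:** Necessity follows by marginalization. Conversely, let $\mathbf m'$ and $\mathbf m''$ be global BPAs for the two contractions. Every $S$ lies in $I\cup C$ or in $J\cup C$, so by compatibility $\mathbf m_S$ is a marginal of $\mathbf m'$ or of $\mathbf m''$. If $C\neq\emptyset$, choose a member $S\supset C$. Then $\mathbf m'$ and $\mathbf m''$ both have the marginal $(\mathbf m_S)^C$ on $C$. Thus they are compatible and have a common extension. □

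**Proposition 1** The marginal problem for BPAs belongs to NP. It can be solved in time $L^{\operatorname{cyc}\mathcal S+O(1)}$, where the constant does not depend on $\mathcal S$.

**Proof:** By Lemma 1, consistency means that the vector of masses lies in the convex hull of the incidence vectors of consistent selections. The dimension is at most $L$, so by Carathéodory's theorem $L+1$ selections suffice. Each is certified by at most $L$ elements of its join, and the weights can be found by linear programming. This proves membership in NP.

The algorithm first checks pairwise compatibility. Starting with $T=N$, it then applies Lemma 2 to $\mathcal S\wedge T$ recursively, until only prime contractions remain.

$\boxed{1.}$ *A split, if one exists, is found in polynomial time.*
Call two attributes adjacent if they lie in a common member. For each member $S$ and each connected component $K$ of its complement, try the partition into $K$, the neighbours of $K$, and the rest. It is a split whenever the rest is nonempty. If $(I,C,J)$ is any split and $C\subset S$, we may suppose $S\cap I=\emptyset$. A component meeting $I$ then lies in $I$ and has all its neighbours in $C$. Hence one of the trials succeeds.

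$\boxed{2.}$ *There are fewer than $|N|^2$ splitting steps.*
We use the counting argument known for clique separators [7]. Label each step by a pair $\{u,v\}$ with $u\in I$, $v\in J$. This pair lies in no member of $\mathcal S$, so no step passes it to both successors. The sets $T$ containing it therefore form a path in the recursion tree, and only the last of them can carry this label.

$\boxed{3.}$ *A prime contraction with $k$ sets is decided in time $L^{k+O(1)}$.*
Test each selection $(E_1,\dots,E_k)$ by running through $E_1\times\dots\times E_k$. Over all selections, at most $L^k$ combinations of tuples are examined. We obtain a list of at most $L^k$ incidence vectors, and reject if it is empty. Otherwise a linear function is maximized over their convex hull by one scan of the list. By the polynomial equivalence of optimization and separation [10, Theorem 6.4.9], membership in the hull is decided with $L^{O(1)}$ scans. □

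## 4 Tractable collections

In this section we show that the exhaustive search in the last step cannot be avoided. The reason is that the consistent selections on a prime collection can form an arbitrary pattern.

In the next two lemmas, $\mathcal S=\{S_1,\dots,S_k\}$ is prime and $k\ge3$. Consider a finite tree whose edges have colours from $\{1,\dots,k\}$. For an attribute $v$, keep all nodes and those edges whose colour $j$ satisfies $v\in S_j$. Let the frame $X_v$ be the set of connected components of this forest. Every node $u$ defines a tuple $x(u)\in X_N$, whose value at $v$ is the component containing $u$.

**Lemma 3**
(i) The tuples $x(u)$ and $x(u')$ agree on $S_j$ iff all edges of the path from $u$ to $u'$ have colour $j$.
(ii) If $x\in X_N$ agrees on each $S_j$ with some $x(u_j)$, then $x=x(u)$ for some node $u$.

**Proof:** (i) The tuples agree on $S_j$ iff $S_j\subset S_i$ for every colour $i$ on the path. As $\mathcal S$ is reduced, this inclusion means $i=j$.

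(ii) The values $x_v$ are subtrees. Suppose two of them are disjoint, and choose an edge $e$ whose removal separates them. Let $I$ and $J$ consist of the attributes whose subtrees lie wholly on the first and on the second side of $e$, respectively. The subtrees of the other attributes contain $e$. These attributes therefore form a set $C\subset S_l$, where $l$ is the colour of $e$. No $S_j$ meets both $I$ and $J$, because all its subtrees contain $u_j$. So $(I,C,J)$ is a split, a contradiction.

Thus the subtrees intersect pairwise. By the Helly property of subtrees they have a common node $u$, and $x=x(u)$. □

The next construction expresses one logical clause involving all $k$ sets.

**Lemma 4** There are relations $R_j(0)\subset R_j(1)$ over $S_j$, each with fewer than $2k^2$ tuples, having the following property. For every $b\in\{0,1\}^k$ the relations $R_1(b_1),\dots,R_k(b_k)$ are pairwise compatible, and they are consistent iff $b\ne(1,0,\dots,0)$.

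**Proof:** Take a path $u_2,\dots,u_k$ with edges of colour 1. For each $i\ge2$, join a new node $w_i$ to $u_i$ by an edge of colour $i$. Then attach to each of these $2(k-1)$ nodes one new *leaf* for every colour not yet present at that node, by an edge of that colour. The tree has $(k-1)(2k-1)$ nodes. Put
$$R_j(0)=\{x(u)_{S_j};\ u\text{ is a leaf}\},\qquad R_j(1)=\{x(u)_{S_j};\ u\text{ is a node}\}.$$

$\boxed{1.}$ *$R_j(1)\setminus R_j(0)$ consists of one tuple $t_j$.*
By Lemma 3(i), the tuples of $R_j(1)$ correspond to the components of the spanning forest formed by the edges of colour $j$. Exactly one of these components contains no leaf. It is $\{u_2,\dots,u_k\}$ for $j=1$, and $\{u_j,w_j\}$ for $j\ge2$.

$\boxed{2.}$ *Consistency.*
By Lemma 3(ii) and the first step, the join of the relations $R_j(b_j)$ consists of

- the tuples $x(u)$ for all leaves $u$,
- the tuples $x(w_i)$ with $b_i=1$,
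- the tuples $x(u_i)$ with $b_1=b_i=1$.

The leaves extend all tuples of $R_j(0)$. For $i\ge2$, the tuple $t_i$ is extended by $x(w_i)$ whenever it is present. The tuple $t_1$ can be extended only by some $x(u_i)$. So consistency fails exactly when $b_1=1$ and $b_2=\dots=b_k=0$.

$\boxed{3.}$ *Compatibility.*
Let $i\ne j$. The component of $t_j$ contains a node with a leaf attached by colour $i$. For $j\ge2$ take $w_j$, and for $j=1$ take $u_h$ with $h\notin\{1,i\}$. The tuple of this leaf agrees with $t_j$ on $S_i\cap S_j$. Hence $R_j(0)$ and $R_j(1)$ have the same marginal on $S_i\cap S_j$, namely the set of restrictions of the tuples of all leaves. The same holds for $R_i(0)$ and $R_i(1)$. □

**Definition 5 (clause, coupling problem)**
Let $A_1,\dots,A_k$ be nonempty finite sets. A *clause* is a condition
$$a_1\in B_1\ \vee\ \dots\ \vee\ a_k\in B_k,\qquad B_j\subset A_j .$$
A *coupling problem* consists of probability distributions $\mu_j$ on $A_j$ and a set $Q\subset A_1\times\dots\times A_k$ defined by a conjunction of clauses. It is *feasible* if some distribution concentrated on $Q$ has the marginals $\mu_1,\dots,\mu_k$.

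Every set $Q$ can be defined in this way, since one clause can exclude exactly one point.

**Proposition 2 (universality)** Let $\operatorname{cyc}\mathcal S=k\ge3$. For every coupling problem with $k$ coordinates and $D\ge1$ clauses there are pairwise compatible BPAs on $\mathcal S$ which are consistent iff the problem is feasible. Moreover:

(i) Each BPA is an image of some $\mu_j$, and each focal element has fewer than $2k^2D$ tuples. For rational $\mu_j$ the construction takes polynomial time, given a prime contraction with $k$ sets.

(ii) The BPAs are consonant if $A_1$ is a singleton, the other $A_j$ are linearly ordered, and all sets $B_j$ in the clauses are closed upwards.

**Proof:** $\boxed{1.}$ *Prime collections.*
Let $\mathcal S=\{S_1,\dots,S_k\}$ be prime. Take one copy of the construction of Lemma 4 for each clause, and let each frame be the disjoint union of its copies. For $a_j\in A_j$, let $E_j(a_j)$ be the union, over all clauses, of the corresponding copies of $R_j(b_j)$, where
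$$b_1=1\iff a_1\notin B_1,\qquad\quad b_j=1\iff a_j\in B_j\quad(j\ge2).$$
The copy belonging to a clause is inconsistent iff $a=(a_1,\dots,a_k)$ violates that clause.

An element of the join of $E_1(a_1),\dots,E_k(a_k)$ uses a single copy on each $S_j$. It must use the same copy on all of $N$, for otherwise we would obtain a split with $C=\emptyset$. So the join is the union of the joins of the copies, and
$$E_1(a_1),\dots,E_k(a_k)\text{ are consistent}\iff a\in Q. \tag{1}$$

Let $\mathbf m_j$ be the image of $\mu_j$ under $E_j$. These BPAs are pairwise compatible because every selection is. If the coupling problem is feasible, they are consistent by (1) and Lemma 1.

Conversely, draw a consistent selection as in Lemma 1. Then draw each $a_j$ from $\mu_j$ conditioned on $E_j(a_j)$ being the selected focal element. Each $a_j$ has distribution $\mu_j$, and $a\in Q$ by (1).

Claim (i) is clear from the construction. Under the assumptions of (ii), $\mathbf m_1$ has one focal element and $E_j(a_j)$ increases with $a_j$ for $j\ge2$.

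$\boxed{2.}$ *General collections.*
We extend from a contraction, as in [23, Lemma 1]. Apply the first step to a prime contraction $\mathcal S\wedge T=\{S_1,\dots,S_k\}$. Give the attributes outside $T$ one-element frames, so that $X_S$ is identified with $X_{S\cap T}$. For $S\in\mathcal S$, prescribe $(\mathbf m_j)^{S\cap T}$ for any $S_j\supset S\cap T$. If $S\cap T=\emptyset$, prescribe the only BPA over $S$. The new BPAs are marginals of the old ones and include all of them. Thus compatibility, consistency or inconsistency, and claims (i) and (ii) are preserved. □

**Remark** Taking $Q=\emptyset$ shows that compatibility does not imply consistency when $\operatorname{cyc}\mathcal S\ge3$. By Lemma 2 it does when $\operatorname{cyc}\mathcal S=1$. Hence cyclicity 1 is equivalent to the running intersection property.

To obtain lower bounds, we must prescribe the distributions $\mu_j$ without knowing a solution of the problem being encoded. A symmetry makes this possible. A *shift system* has variables $y_1,\dots,y_r$ with values in $\{0,\dots,M-1\}$, $M\ge2$, and a list of forbidden partial assignments. Its set of solutions is required to be invariant under adding 1 modulo $M$ to all variables at once.

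**Lemma 5** Let a shift system and a collection with $\operatorname{cyc}\mathcal S\ge2r+1$ be given, together with a largest prime contraction. In time polynomial in $M$ and the length of these data one can construct pairwise compatible consonant BPAs on $\mathcal S$ which are consistent iff the system has a solution. All their masses are multiples of $1/M$.

**Proof:** Put $A_{2h}=A_{2h+1}=\{0,\dots,M-1\}$ for $h=1,\dots,r$. Let the other $A_j$ be singletons and let all $\mu_j$ be uniform. The clauses
$$a_{2h}\ge s\ \vee\ a_{2h+1}\ge M-s\qquad(s=1,\dots,M-1)$$
together say that $a_{2h}+a_{2h+1}\ge M-1$. Include them for every $h$. For each forbidden assignment $(y_h=d_h;\ h\in H)$, add the clause
$$\bigvee_{h\in H}\big(a_{2h}>d_h\ \vee\ a_{2h+1}>M-1-d_h\big).$$
When all the sums equal $M-1$, this clause says that $a_{2h}\ne d_h$ for some $h\in H$.

In a coupling concentrated on $Q$, each sum $a_{2h}+a_{2h+1}$ is at least $M-1$ and has mean $M-1$. So it equals $M-1$ on the support, and any point of the support gives a solution $y_h=a_{2h}$.

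Conversely, let $y$ be a solution and let $s$ be uniformly distributed. Then $a_{2h}=(y_h+s)\bmod M$ and $a_{2h+1}=M-1-a_{2h}$ define a coupling concentrated on $Q$. Now apply Proposition 2. □

**Consequence 1** The marginal problem for BPAs is NP-complete on cycles. This holds even for pairwise compatible BPAs representing possibility distributions with values in $\{0,\frac12,1\}$.

**Proof:** Not-all-equal satisfiability is NP-complete [21], and its instances are shift systems with $M=2$. Use Lemma 5 with the cycle of length $2r+1$, and Proposition 1. □

Example 2 of [23] shows that possibility measures may have a global BPA without having a global possibility measure. On cycles, the first property is thus NP-complete, while the second is decidable in polynomial time (see Section 5).

We can now state the main results.

**Proposition 3** Suppose FPT ≠ W[1], and let $\mathfrak F$ be a recursively enumerable class of collections. The following conditions are equivalent.

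(a) The cyclicity of the members of $\mathfrak F$ is bounded.

(b) The marginal problem for BPAs on collections from $\mathfrak F$ is solvable in polynomial time.

(c) For pairwise compatible consonant BPAs on collections from $\mathfrak F$, it is solvable in time $f(\mathcal S)L^{O(1)}$ with $f$ computable.

**Proof:** Proposition 1 gives (a) ⇒ (b), and (b) ⇒ (c) is trivial. Suppose (c) holds and (a) fails. Let a number $h\ge2$ and a graph with vertices $0,\dots,M-1$ be given. Take variables $y_0,\dots,y_h$ and forbid
$$(y_0,y_i,y_j)=(s,\ s+u,\ s+v)\pmod M$$
for all $s$, all $1\le i<j\le h$ and all vertices $u,v$ which are equal or nonadjacent. This is a shift system. Its solutions are the assignments for which the differences $y_i-y_0$ form an $h$-clique.

Enumerate $\mathfrak F$ until a collection of cyclicity at least $2h+3$ appears, and find a largest prime contraction. The time needed depends only on $h$. Lemma 5 and (c) then decide the clique problem in time $f'(h)M^{O(1)}$ with $f'$ computable, a contradiction. □

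No bound on the size of the attribute sets is assumed here. The next result concerns one fixed collection. Together with Proposition 1, it determines the exponent up to an absolute additive constant.

**Proposition 4** Suppose SETH. Let $\mathcal S$ be any fixed collection without the running intersection property, let $k=\operatorname{cyc}\mathcal S$, and let $\varepsilon>0$. Then consistency of pairwise compatible BPAs on $\mathcal S$ cannot be decided in time $O(L^{k-\varepsilon})$.

**Proof:** By the Remark, $k\ge3$. We may suppose $\varepsilon\le1$. We divide the variables of a formula into blocks as in [25], and use masses modelled on those of [23, Lemma 2].

Take a formula with $D$ clauses and $n$ variables, where $k$ divides $n$ after adding unused variables. Form $k$ blocks of equal size and put $M=2^{n/k}$. Let $A_j$ consist of the $M$ assignments of block $j$, called *proper* values, and a symbol $*$.

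For each clause of the formula, take the clause in which $B_j$ consists of $*$ and the assignments of block $j$ satisfying one of its literals. For all distinct $i,j,l$, add the clause
$$a_i=*\ \vee\ a_j=*\ \vee\ a_l\ne *.$$
Then $Q$ consists of the satisfying assignments and of all tuples with at most one proper value. Give each proper value the mass
$$\theta=\frac1{k(M-1)+1},$$
and give $*$ the remaining mass $1-M\theta=(k-1)(M-1)\theta$.

Suppose $a$ is a satisfying assignment. Put mass $\theta$ on $a$. Put mass $\theta$ also on each tuple with exactly one proper value, provided that value differs from the corresponding entry of $a$. There are $k(M-1)$ such tuples, and we obtain a coupling concentrated on $Q$.

If the formula is unsatisfiable, every point of $Q$ has at most one proper value. But under any coupling the expected number of proper values is $kM\theta>1$. So the coupling problem is feasible iff the formula is satisfiable.

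The construction in Proposition 2 treats the elements of $A_j$ one at a time, and equal focal elements can be merged by sorting. Its running time and the resulting length $L$ are therefore at most $M(n+D)^{O(1)}$. An algorithm with exponent $k-\varepsilon$ would decide satisfiability in time $2^{(1-\varepsilon/k)n}(n+D)^{O(1)}$. □

## 5 Collections of small treewidth

In the other four calculi of [23], a marginal problem with treewidth at most $w$ and frames of size at most $d$ is solvable in time $(d^{w}L)^{O(1)}$, given a covering collection. For probability measures, one solves a linear program for compatible tables on the covering sets. For possibility measures, one computes the marginals of $\min_S\pi_S$ by local computation [22] and applies [23, Proposition 1]. Relations and natural conditional functions are treated likewise.

This section shows that belief functions remain harder if only approximate consistency is required, or if the frames are binary. The idea is that the graph of a random function is a random relation on just two attributes.

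Let $V$ and $Y$ be nonempty finite sets, and let $P_i$ be a distribution on $Y^{U_i}$, where $U_i\subset V$ and $i=1,\dots,n$. On the collection $\mathcal K_n$ of Example 1, take the frames
$$X_p=V\cup\{*\},\qquad X_q=Y,\qquad X_{z_i}=U_i\cup\{*\}.$$
Let $\varphi_i:X_p\to X_{z_i}$ fix the elements of $U_i$ and send everything else to $*$. On $\{p,z_i\}$, prescribe the graph of $\varphi_i$ as the only focal element. On $\{z_i,q\}$, prescribe the image of $P_i$ under the injective map
$$F_i(\sigma)=\{(v,\sigma(v));\ v\in U_i\}\ \cup\ (\{*\}\times Y).$$
Every one-dimensional marginal of every focal element is a whole frame. So these BPAs are pairwise compatible.

**Lemma 6** For a relation $R$ over all attributes, call $i$ *good* if the marginals of $R$ on $\{p,z_i\}$ and $\{z_i,q\}$ are both focal elements. Write the latter as $F_i(\sigma_i)$. Then the maps $\sigma_i$ with good $i$ have a common extension in $Y^V$. Moreover, the BPAs are consistent iff the $P_i$ are marginals of one distribution on $Y^V$.

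**Proof:** Let $v\in U_i$ for some good $i$. Then $R$ contains a tuple with $z_i=v$, and this tuple has $p=v$. Define $\sigma(v)$ as its value at $q$. For any good $j$ with $v\in U_j$, the same tuple has $z_j=v$, so $\sigma_j(v)=\sigma(v)$. Define $\sigma$ arbitrarily on the rest of $V$.

If $R$ is drawn from a global BPA with the prescribed marginals, then all indices are good, and the resulting random $\sigma$ has the marginals $P_i$.

Conversely, given a random $\sigma$ with these marginals, let $R$ consist of the tuples in which $z_i=\varphi_i(p)$ for all $i$, and either $p=*$ or $q=\sigma(p)$. Its distribution has the prescribed marginals. □

**Definition 6 (defect)**
The *defect* of $\{\mathbf m_S\}$ is the minimum, over all global BPAs $\mathbf m$, of
$$\max_{S\in\mathcal S}\ \tfrac12\sum_E|\mathbf m^S(E)-\mathbf m_S(E)|.$$

**Proposition 5** Pairwise compatible BPAs on $\mathcal K_n$ have defect at most $\frac12$. For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish those of defect 0 from those of defect at least $\frac12-\varepsilon$, with $n$ part of the input.

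**Proof:** The collection $\mathcal K_n$ is the union of two stars, each with the running intersection property. For each star, take a global BPA with the prescribed marginals on that star. Their average shows that the defect is at most $\frac12$.

By [19], for some $\eta>0$ it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\eta$ of the edges monochromatic. Fix $t$ with $(1-\eta)^t\le2\varepsilon$. Let $V$ be the vertex set of $t$ disjoint copies of the graph, and let $Y=\{1,2,3\}$. Let $i$ range over all choices of one edge from each copy, and let $U_i$ consist of the ends of these edges. Take $P_i$ uniform on the $6^t$ colourings of $U_i$ which are proper on the chosen edges.

If the graph is 3-colourable, fix a proper colouring and permute its colours at random, as in [8], independently in each copy. This gives the marginals $P_i$. So the defect is 0 by Lemma 6.

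In the other case, Lemma 6 shows that every relation $R$ has at most $(1-\eta)^tn$ good indices. Draw $R$ from a global BPA attaining the defect $\delta$. Each of its marginals on a member of $\mathcal K_n$ fails to be focal with probability at most $\delta$. Hence each index is good with probability at least $1-2\delta$, and therefore $1-2\delta\le(1-\eta)^t\le2\varepsilon$. □

For a fixed collection and fixed frames, the consistent families of BPAs form a polytope. A *linear description* represents it as a projection of a polyhedron, and its size is the number of inequalities.

**Proposition 6** Consider binary frames and collections of treewidth at most $w$.

(a) There is a linear description of size $2^{O(2^w)}|N|$, and consistency can be decided in time $2^{O(2^w)}L^{O(1)}$.

(b) For every large $w$, some such collection of $2^{O(w)}$ sets, each with at most three attributes, has only linear descriptions of size $2^{\Omega(2^w)}$.

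(c) Under ETH, consistency cannot be decided in time $2^{o(2^w)}L^{O(1)}$, even if all sets have at most three attributes.

**Proof:** $\boxed{\text{a}}$ By [4], a covering collection with the running intersection property and at most $|N|$ sets of size at most $w+1$ can be found in time $2^{O(w^3)}L^{O(1)}$. Take an unknown BPA on each covering set. It has fewer than $2^{2^{w+1}}$ nonnegative masses. Require these BPAs to be pairwise compatible and to have the prescribed marginals. These are linear equations, and by [23] they are solvable iff the prescribed BPAs are consistent.

For the lower bounds we encode the construction of Lemma 6 in binary. Let $Y=\{0,1\}$, let all $U_i$ be pairs, and put $r=\lceil\log_2(|V|+1)\rceil$. Replace $p$ by bits $p_1,\dots,p_r$. Give the elements of $V$ distinct codes, and let the unused codes stand for $*$.

For each $i$ and each $v\in U_i$, introduce new binary attributes $e_1,\dots,e_r$. The attribute $e_h$ indicates that $p_1,\dots,p_h$ agree with the first $h$ bits of the code of $v$. On $\{p_1,e_1\}$ and on each $\{e_{h-1},p_h,e_h\}$, prescribe a single focal element. It consists of the configurations arising as $(p_1,\dots,p_r)$ runs through $\{0,1\}^r$. These relations force the intended values of all $e_h$.

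For $U_i=\{u,v\}$, the two final indicators take the values $10$, $01$, $00$, which encode $z_i=u,v,*$. On these two attributes together with $q$, prescribe the image of $P_i$ under $F_i$.

The proof of Lemma 6 applies to this encoding. Indeed, a tuple with $z_i=v$ must carry the code of $v$, and that code determines every $z_j$. In the converse direction, $R$ contains every code, so it has the prescribed marginals on the auxiliary sets. Thus the BPAs are consistent iff the $P_i$ are. Deleting $p_1,\dots,p_r,q$ leaves disjoint paths, so the treewidth is at most $r+2$.

$\boxed{\text{b}}$ Put $r=w-2$ and $|V|=2^r-1$, and let $U_i$ run through all pairs. Set to zero the masses of all relations other than those used in the construction. This defines a face of the polytope, affinely isomorphic to the polytope of consistent $\{P_i\}$. The latter is the correlation polytope on $|V|$ variables, whose linear descriptions have size $2^{\Omega(|V|)}$ [6]. Passing to a face adds only equations, so the bound holds for the whole polytope.

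$\boxed{\text{c}}$ Given a graph on $g$ vertices, let $V$ consist of the $3g$ pairs (vertex, colour). Take a set $U_i$ for every two colours at one vertex, and for every colour at two adjacent vertices. Let $P_i$ be uniform on $\{00,01,10\}$.

A proper colouring with randomly permuted colours has these marginals. Conversely, under a joint distribution each vertex has at most one colour and has one on average. So it has exactly one, and the colouring is proper. Since $2^{r+2}=O(g)$ and $L=g^{O(1)}$, the claimed algorithm would decide 3-colourability in time $2^{o(g)}$. □

## 6 Conclusion

The five calculi of [23] agree on when pairwise compatibility is enough, but they differ on when consistency can be tested efficiently. In four of them, covering the collection by a decomposable model with small sets makes the problem tractable. For belief functions with listed focal elements and unrestricted frames, and under the stated assumptions, the problem is tractable only if the collection itself decomposes into pieces with boundedly many sets. Prescribing only possibility measures does not change this boundary.

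For binary frames, coverings are useful again, but their doubly exponential cost is unavoidable for linear programs and, under ETH, for all algorithms. We have not classified the collections on which the defect can be approximated efficiently. Proposition 5 shows that, unless P = NP, bounded treewidth does not guarantee arbitrarily good approximation either.
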